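\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\pf}[1]{\noindent\textsc{Proof#1.}\ }
\def\RR{{\mathbb R}}
\def\BB{{\mathbb B}}
\def\M{{\mathcal M}}
\def\F{{\mathcal F}}
\def\E{{\mathcal E}}
\def\Y{{\mathcal Y}}
\def\J{{\mathcal J}}
\def\G{{\mathcal G}}
\def\dist{\operatorname{dist}}
\def\re{\operatorname{Re}}

\begin{document}
\title{The resolution limit for locating point-masses from Hermite moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of complex point-masses in $\RR^q$ from noisy Hermite moments of order less than $n^2$, for large $n$. Fix $A\ge1$ and let $\rho(x)=\max(2n^2-|x|^2,An^{2/3})^{1/2}$. Suppose that the masses lie in the ball $|x|\le\sqrt2n+An^{-1/3}$ and have local separation $\kappa/\rho(x)$. We prove that recovery is Lipschitz stable, uniformly in $n$ and in the number and sizes of the masses, if $\kappa>\kappa_q$, and that this fails if $\kappa<\kappa_q$. Here $\kappa_q$ is the corresponding threshold for Fourier data on the unit ball. It equals $2\pi$ for $q=1$, and we do not evaluate it for $q\ge2$. If $\kappa$ exceeds four times the first positive zero of $J_{q/2-1}$, which is the exact threshold when $q=1$, an explicit method finds every mass above a constant multiple of the noise level. Its errors have optimal order for noise caused by a bounded background.
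\end{abstract}

\section{Introduction}

A crowded star field and a fluorescent tissue sample pose the same difficulty to an observer who wants to count their sources of light. The sources are numerous, and faint ones lie next to others that are brighter by orders of magnitude. A guarantee of recovery is therefore most useful when it depends neither on the number of sources nor on their contrast.

The usual model for such a scene is the measure
\begin{equation}\label{tau}
\tau=\sum_{\ell=1}^La_\ell\delta_{x_\ell},\qquad a_\ell\in{\mathbb C}\setminus\{0\},\quad x_\ell\in\RR^q,
\end{equation}
in which $L$, $a_\ell$ and $x_\ell$ are unknown. Chui and Mhaskar \cite{CM} proposed to recover $\tau$ from its Hermite moments of order less than $n^2$, which can be taken from spatial and Fourier data alike. Let $M=\sum|a_\ell|$ and $\mu=\min|a_\ell|$, and let $\eta$ be the least distance between the points. Their main result, \cite[Theorem~3.1]{CM}, isolates the masses by thresholding a filtered Hermite expansion. It needs noise below a fixed fraction of $\mu$, masses in a cube $|x|_\infty\le Cn$ with an unspecified $C$, and $n\eta\ge4\gamma$. Here $\gamma$ has the order $(M/\mu)^{1/S}\ge L^{1/S}$ for a fixed integer $S$. The error bounds do not tend to zero with the noise. The sequel \cite{CM2} has the same features, and we know of no sharper result for these data.

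Much more is known for Fourier data. Moitra \cite{Moi} found the critical separation in one variable, and Chen and Moitra \cite{ChM} bounded it from both sides in the plane. Hockmann and Kunis \cite{HK} proved Lipschitz stability for separated measures. Fannjiang and Li \cite{FL} obtained minimax location errors in every dimension, when the separation is a sufficiently large multiple of the reciprocal bandwidth. These results use translation invariance, which Hermite moments lack. Without that invariance, Poon, Keriven and Peyr\'e \cite{PKP} gave sufficient separation conditions in a Riemannian metric. Interpolation at \emph{known} nodes is studied for variable bandwidth in \cite{GK}, and for Gaussian-weighted polynomials on the line in \cite{AMR}.

Our aim is to determine the resolution of Hermite moments for large $n$. Inside the sphere $|x|=\sqrt2n$, called the caustic, the critical separation turns out to be
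$$
\frac{\kappa_q}{\sqrt{2n^2-|x|^2}},
$$
where $\kappa_q$ is exactly the critical constant for Fourier data on the unit ball. In a layer of width $O(n^{-1/3})$ around the caustic there is no critical constant: every fixed multiple of $n^{-1/3}$ is enough separation. Beyond that layer, masses fade out of the data. Above the critical separation, each mass is determined with an error proportional to the noise, with constants independent of $L$ and $M/\mu$.

Several of our tools are borrowed. Laplace inversion of the Mehler formula, and the limit kernels it gives in the interior and at the caustic, appear in \cite{DLMS}; see also \cite{HZZ}. We use Beurling's method of weak limits \cite{Beu} and the multivariate Ingham inequality \cite{KL}. The main new step concerns the caustic. We show that the interior estimate acts as a maximum principle, which confines any limit of unstable configurations to a slab, and that a nonzero distribution in a slab is always visible in the limiting data.

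The computational scheme is as follows. The moments are arranged in a matrix, and one matrix inversion yields an indicator function. A sublevel set of this function splits into clusters. The minimizers in the clusters are the locations, and the coefficients are found by interpolation. The indicator is a regularized Christoffel function (cf.\ \cite{Marx}) and a relative of the MUSIC function \cite{Sch,FL}. We prove that the scheme works down to the critical separation for $q=1$, and under an explicit Bessel-zero condition for $q\ge2$.

Section~\ref{problem} formulates the problem, and Section~\ref{main} states the results. Section~\ref{back} prepares the lemmas for the proofs in Section~\ref{proofs}. Section~\ref{appl} gives consequences for dense scenes and Fourier data, and Section~\ref{final} lists what remains open.

\section{Problem statement}\label{problem}

Let $\psi_k$, $k\in{\mathbb Z}_+^q$, be the orthonormal Hermite functions on $\RR^q$. For $n\ge1$ and $0<t\le1$, put
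$$
\Pi^t=\{P(x)e^{-t|x|^2/2}:\ P\text{ is a polynomial of total degree}<tn^2\}.
$$
Then $\Pi^1$ is spanned by the $\psi_k$ with $|k|_1<n^2$, and $\Pi^{t}\,\Pi^{t'}\subset\Pi^{t+t'}$. For a measure $\nu$, we write $\nu(f)=\int f\,d\nu$ and $\F\nu(\xi)=\int e^{-i\xi\cdot x}d\nu(x)$. The data are
\begin{equation}\label{data}
\Y(\psi_k)=\tau(\psi_k)+\epsilon_k,\qquad |k|_1<n^2.
\end{equation}
By linearity, they define a functional $\Y=\tau+\E$ on $\Pi^1$. For $1\le p\le\infty$, let
$$
N_{t,p}(\E)=\sup\{|\E(f)|:\ f\in\Pi^t,\ \|f\|_p\le1\},\qquad N_p=N_{1,p}.
$$
By duality, $N_1(\E)$ is the least supremum norm of a function with moments $\epsilon_k$, and $N_2(\E)$ is the Euclidean norm of $(\epsilon_k)$. Likewise, $N_\infty(\E)$ is the least total variation of a measure with these moments.

Fix any $A\ge1$, and define the local frequency and the field of view by
\begin{equation}\label{rho}
\rho(x)=\max\big(2n^2-|x|^2,\ An^{2/3}\big)^{1/2},\qquad \BB=\{x:\ |x|\le\sqrt2n+An^{-1/3}\}.
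\end{equation}
Let $\M(\kappa)$ be the class of finitely supported complex measures on $\BB$ such that $\rho(x)|x-x'|\ge\kappa$ for all distinct points $x,x'$ of the support.

We measure errors one mass at a time. Let $d_p(\tau,\tau')$ be the least $\Delta$ for which some atoms of $\tau$ can be paired one-to-one with atoms of $\tau'$ in the following way. Each pair $a\delta_x$, $a'\delta_{x'}$ satisfies
\begin{equation}\label{match}
\rho(x)|x-x'|\le1,\qquad |a-a'|+|a|\,\rho(x)|x-x'|\le\Delta\,\rho(x)^{-q/p},
\end{equation}
and each unpaired atom $a\delta_x$ of either measure satisfies $|a|\le\Delta\,\rho(x)^{-q/p}$. The problem is to recover $\tau\in\M(\kappa)$ from \eqref{data} with an error $d_p$ bounded by a constant times $N_p(\E)$.

Replacing $\rho$ by $1$ and $\BB$ by $\RR^q$ gives a class $\M^\circ(\kappa)$ and an error $d^\circ$. The \textbf{Fourier diffraction constant} $\kappa_q$ is the infimum of those $\kappa>0$ for which there is a $C$ with
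\begin{equation}\label{kq}
d^\circ(\sigma,\sigma')\le C\sup_{|\xi|\le1}|\F(\sigma-\sigma')(\xi)|,\qquad\sigma,\sigma'\in\M^\circ(\kappa).
\end{equation}
Let $j_q$ be the first positive zero of the Bessel function $J_{q/2-1}$. Then
\begin{equation}\label{kbounds}
2\pi\le\kappa_q\le4j_q,
\end{equation}
and $\kappa_1=2\pi$ because $j_1=\pi/2$. These constants are familiar from \cite{Moi,ChM}. Lemma~\ref{fourier} verifies \eqref{kbounds} for the present definition.

\section{Main results}\label{main}

The functions $\phi_k(x)=2^{-q/4}\psi_k(x/\sqrt2)$, $|k|_1<n^2/2$, form an orthonormal basis of $\Pi^{1/2}$. Their products lie in $\Pi^1$, so each $\Y(\phi_j\phi_k)$ is a fixed linear combination of the data.

\begin{definition}
Let $Y$ be the matrix $[\Y(\phi_j\phi_k)]$, and let $V(x)$ be the column vector $(\phi_k(x))$. The \textbf{point-mass indicator} at the noise level $\varepsilon>0$ is
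$$
\J(x)=\rho(x)^{-q/2}\big\{V(x)^T(I+\varepsilon^{-2}Y^*Y)^{-1}V(x)\big\}^{1/2}.
$$
\end{definition}

Our first theorem is the counterpart of \cite[Theorem~3.1]{CM}. We write $\rho_\ell=\rho(x_\ell)$.

\begin{theorem}\label{thm1}
Let $\kappa>4j_q$. There are $n_0,\theta_0,C>0$, depending only on $q,\kappa,A$, with the following property. Let $n\ge n_0$ and $0<\theta\le\theta_0$. Let the measure \eqref{tau} belong to $\M(\kappa)$, assume that $N_1(\E)\le\varepsilon$, and put $\G=\{x\in\BB:\J(x)\le\theta\}$.
\begin{enumerate}
\item[{\rm(a)}] The set $\G$ is a disjoint union of compact, possibly empty, sets $\G_1,\dots,\G_L$ such that
\begin{enumerate}
\item[(i)] $|x-x_\ell|\le C\theta/\rho_\ell$ for all $x\in\G_\ell$;
\item[(ii)] points $x,x'\in\G$ lie in the same $\G_\ell$ if and only if $\rho(x)|x-x'|\le1$;
\item[(iii)] $x_\ell\in\G_\ell$ whenever $|a_\ell|\ge C\varepsilon/(\theta\rho_\ell^q)$.
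\end{enumerate}
\item[{\rm(b)}] For each nonempty $\G_\ell$, let $\hat x_\ell$ minimize $\J$ on $\G_\ell$. There is a function in $\Pi^{1/2}$ that equals $1$ at $\hat x_\ell$ and $0$ at the other points $\hat x_j$. Let $g_\ell$ be the one of least $L^2$ norm, and put $\hat a_\ell=\Y(g_\ell^2)$. Then
\begin{equation}\label{errors}
|\hat x_\ell-x_\ell|\le\frac{C\varepsilon}{|a_\ell|\,\rho_\ell^{q+1}},\qquad|\hat a_\ell-a_\ell|\le\frac{C\varepsilon}{\theta\rho_\ell^{q}}.
\end{equation}
\end{enumerate}
\end{theorem}

By (ii), the clusters can be read off from the data. By (i), none of them is spurious. If all the masses satisfy the inequality in (iii), there are exactly $L$ nonempty clusters. The next two theorems identify the exact threshold in every dimension, for all the noise norms $N_p$.

\begin{theorem}\label{thm2}
Let $\kappa>\kappa_q$ and $1\le p\le\infty$. There are $n_0,C$, depending only on $q,\kappa,A,p$, such that
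$$
d_p(\tau,\tau')\le C\,N_p(\tau-\tau'),\qquad\tau,\tau'\in\M(\kappa),\quad n\ge n_0.
$$
In particular, if $N_p(\E)\le\varepsilon$, then every $\tau'\in\M(\kappa)$ with $N_p(\Y-\tau')\le\varepsilon$ satisfies $d_p(\tau,\tau')\le2C\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm3}
Let $1\le p\le\infty$, and let $n$ be sufficiently large. The constants below do not depend on $n$ or $y$.
\begin{enumerate}
\item[{\rm(a)}] Let $0<\kappa<\kappa_q$ and $\lambda>0$. There are $h_\lambda,R_\lambda>0$ such that, for every $y\in\BB$ with $n/\rho(y)^3\le h_\lambda$, some distinct $\tau,\tau'\in\M(\kappa)$, supported within $R_\lambda/\rho(y)$ of $y$, satisfy $N_p(\tau-\tau')\le\lambda\,d_p(\tau,\tau')$.
\item[{\rm(b)}] If $y\in\BB$ and $\rho(y)|y-y'|\le1$, then
$$
N_p(\delta_y)\le C\rho(y)^{q/p},\qquad N_p(\delta_y-\delta_{y'})\le C\rho(y)^{q/p+1}|y-y'|.
$$
\item[{\rm(c)}] If $|y|=\sqrt2n+rn^{-1/3}$ with $r\ge0$, then $N_p(\delta_y)\le C_s(1+r)^{-s}\rho(y)^{q/p}$ for every $s>0$.
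\end{enumerate}
\end{theorem}

Part (a) shows that $\kappa_q$ cannot be lowered near any point well inside the caustic. By (b) with $p=1$, noise of size $\varepsilon$ can imitate a change of one coefficient, or a displacement of one detectable mass, of the order given in \eqref{errors}. For fixed $\theta$, these orders are therefore optimal even when $L=1$. Part (b) also shows that a separation $o(1/\rho)$ is insufficient everywhere in $\BB$. By (c), Theorem~\ref{thm2} fails if the radius of $\BB$ alone is increased to $\sqrt2n+r_nn^{-1/3}$ with $r_n\to\infty$.

To compare with \cite{CM}, recall that the noise is measured there by $\epsilon=\|E_n\|_\infty$, where $n^qE_n$ is a function with moments $\epsilon_k$ for $|k|_1\le n^2/4$. So Theorem~\ref{thm1} applies with $n/2$ in place of $n$ and $\varepsilon=n^q\epsilon$. For masses in $|x|\le n/2$, it requires only $n\eta\ge2\kappa$, whatever $M/\mu$ may be. It finds every mass with $|a_\ell|\ge C\epsilon$, even if weaker masses are present, with errors $C\epsilon/(n|a_\ell|)$ and $C\epsilon$. We do not compare the numerical value of this detection constant with the one in \cite{CM}.

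\section{Background}\label{back}

Sub-Section~\ref{herm} records facts about Hermite functions and about $\rho$. Sub-Section~\ref{prelim} proves four lemmas.

\medskip\noindent\textbf{Constant convention:}\\
\textit{The positive constants $c,c_1,\dots$ may change from line to line. They may depend on $q,A,\kappa,p,t$, and on fixed auxiliary functions and exponents, but not on $n$ or on the measures. We assume throughout that $n$ is large in terms of the same quantities.}

\subsection{Hermite functions}\label{herm}

For $\zeta_0=\re\zeta>0$, the Mehler formula \cite[(6.1.13)]{AAR} can be written as
\begin{equation}\label{mehler}
\sum_ke^{-\zeta(2|k|_1+q)}\psi_k(x)\psi_k(x')=(2\pi\sinh2\zeta)^{-q/2}\exp\Big(-\frac{|x+x'|^2}4\tanh\zeta-\frac{|x-x'|^2}4\coth\zeta\Big).
\end{equation}
If $0<\zeta_0\le1$, then
\begin{equation}\label{hyp}
|\sinh2\zeta|\ge2\zeta_0,\quad\re\tanh\zeta\ge\tanh\zeta_0,\quad\re\coth\zeta\ge\frac{\zeta_0}{|\zeta|^2},\quad|\coth\zeta|\le\frac c{\zeta_0},\quad|\tanh\zeta|\le\frac{c|\zeta|^2}{\zeta_0}.
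\end{equation}
The first two inequalities follow by separating real and imaginary parts. The third follows from $\re\coth\zeta=\sum_{m\in\mathbb Z}\re(\zeta-im\pi)^{-1}$. For the last two, both moduli are at most $\coth\zeta_0$, and $|\tanh\zeta|\le c|\zeta|$ when $|\zeta|\le1$.

Put $h(y)=n/\rho(y)^3\le1$. Since $\rho^2$ has Lipschitz constant at most $3n$,
\begin{equation}\label{slow}
\big|\rho(x)^2/\rho(y)^2-1\big|\le3h(y)\,\rho(y)|x-y|.
\end{equation}
If $\rho(y)\ge2\rho(x)$, the same Lipschitz bound gives $\rho(y)^2\le4\rho(x)^3|x-y|$. Hence, for all $x$ and $y$,
\begin{equation}\label{temper}
\frac1{2D_y(x)}\le\frac{\rho(x)}{\rho(y)}\le2D_y(x),\qquad\text{where }D_y(x)=1+\rho(y)|x-y|.
\end{equation}
Let $X$ be the support of a measure in $\M(\kappa)$. The points $x\in X$ with $D_y(x)\le R$ are at least $\kappa/(2R\rho(y))$ apart, so there are at most $cR^{2q}$ of them. Also, $D_y(x)\le2D_x(y)^2$. Therefore
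\begin{equation}\label{sums}
\sum_{x\in X}D_y(x)^{-2q-1}\le c,\qquad\sum_{x\in X}D_x(y)^{-4q-2}\le c,\qquad y\in\RR^q.
\end{equation}

\subsection{Preliminary results}\label{prelim}

A \emph{filter} is a smooth function $H:\RR\to[0,1]$ that equals $1$ near $-\infty$ and $0$ near $+\infty$. It is \emph{inner} if its support lies in $(-\infty,0)$, and \emph{outer} if it equals $1$ on a neighborhood of $(-\infty,0]$. For $y\in\RR^q$ and $\rho=\rho(y)$, define
$$
\Phi^t_y(u,v)=\Big(\frac{\sqrt t}\rho\Big)^q\sum_kH\Big(\frac{2|k|_1+q-2tn^2}{t\rho^2}\Big)\psi_k\big(\sqrt t(y+u/\rho)\big)\,\psi_k\big(\sqrt t(y+v/\rho)\big).
$$
In contrast to the kernel of \cite{CM}, the width of the transition band depends on $y$. If $H$ is inner, then $x\mapsto\Phi^t_y(\rho(x-y),v)$ belongs to $\Pi^t$, and its degree is at most $tn^2-cn^{2/3}$. If $H$ is outer, then
\begin{equation}\label{repro}
f(y+u/\rho)=\int\Phi^1_y(u,v)f(y+v/\rho)\,dv,\qquad f\in\Pi^1.
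\end{equation}
We write $\widetilde H(z)=\int_\RR H(s)e^{zs}ds$ for $\re z>0$.

\begin{lemma}\label{kernel}
\begin{enumerate}
\item[{\rm(a)}] For every $s>0$ there is an $s'$ such that, for all $y,u,v$,
$$
|\Phi^t_y(u,v)|\le c\,(1+\min(|u|,|v|))^{s'}(1+|u-v|)^{-s}.
$$
If $y\in\BB$, the same bound holds for $\nabla_u\Phi_y^t$.
\item[{\rm(b)}] Let $n\to\infty$, with $y\in\BB$, $(2n^2-|y|^2)/\rho^2\to b_0$ and $2y/\rho^3\to b$. Put $W(u)=b_0-b\cdot u$. Then $\Phi_y^t$ converges locally uniformly, together with its gradient in $u$, to
$$
\Phi^t_\infty(u,v)=\frac1{2\pi i}\int_{\re z=1}\widetilde H(z)K_z(u,v)\,dz,
$$
where
$$
K_z(u,v)=\Big(\frac{t^2}{4\pi z}\Big)^{q/2}\exp\Big(z\,\frac{W(u)+W(v)}2+\frac{|b|^2z^3}{12t^2}-\frac{t^2|u-v|^2}{4z}\Big).
$$
If $h(y)\to0$, the limit is the kernel of the Fourier multiplier $H(|\xi|^2/t^2-1)$.
\item[{\rm(c)}] If $|y|=\sqrt2n+rn^{-1/3}$ and $|v|\le r$, then $|\Phi^1_y(0,v)|\le ce^{-r/(2A)}$.
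\end{enumerate}
\end{lemma}

\pf{} Let $0<\gamma\le1$ and $\re z=\gamma$. Since $H'$ has compact support, integration by parts gives $|\widetilde H(z)|\le c|z|^{-\alpha-1}(1+|z|^2)^{-1}$ for every integer $\alpha\ge1$. Put
$$
\zeta=\frac z{t\rho^2},\qquad\bar x=y+\frac{u+v}{2\rho},\qquad R=1+|u|+|v|.
$$
Laplace inversion and \eqref{mehler} give $\Phi_y^t(u,v)=(2\pi i)^{-1}\int_{\re z=\gamma}\widetilde H(z)Q_z\,dz$, where
$$
Q_z=\Big(\frac t{2\pi\rho^2\sinh2\zeta}\Big)^{q/2}\exp\Big(2tn^2\zeta-t|\bar x|^2\tanh\zeta-\frac{t|u-v|^2}{4\rho^2}\coth\zeta\Big).
$$
Now $n^2(\zeta_0-\tanh\zeta_0)\le n^2\zeta_0^3\le c$. So \eqref{hyp} yields
\begin{equation}\label{Q}
|Q_z|\le c\gamma^{-q/2}\exp\Big(t(2n^2-|\bar x|^2)\tanh\zeta_0-\frac{t^2\gamma|u-v|^2}{4|z|^2}\Big).
\end{equation}
By \eqref{slow}, the first term in the exponent is at most $\gamma\rho(\bar x)^2/\rho^2\le2\gamma R$. If $y\in\BB$, then $|\bar x|\le cR\rho^3$, and \eqref{hyp} gives
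$$
|\nabla_uQ_z|=\Big|\frac{t\bar x}\rho\tanh\zeta+\frac{t(u-v)}{2\rho^2}\coth\zeta\Big|\,|Q_z|\le cR\gamma^{-1}(1+|z|^2)|Q_z|.
$$
Take $\gamma=1/R$, and use $|z|^{-\alpha-1}e^{-B^2/|z|^2}\le c(|z|+B)^{-\alpha-1}$ for $B\ge0$. After integration in $z$, both quantities in (a) are at most
$$
cR^{2+q/2}\big(R^{-1}+R^{-1/2}|u-v|\big)^{-\alpha}.
$$
We have $R\le2(1+\min(|u|,|v|))(1+|u-v|)$. Part (a) follows by taking $\alpha\ge2s+q+4$ and treating $|u-v|\le1$ and $|u-v|>1$ separately.

For (b), take $\gamma=1$ and write
$$
2tn^2\zeta-t|\bar x|^2\tanh\zeta=z(2n^2-|\bar x|^2)/\rho^2+t|\bar x|^2(\zeta-\tanh\zeta).
$$
Since $\zeta\to0$ and $|\bar x|^2/\rho^6\to|b|^2/4$, we get $Q_z\to K_z$ and $\nabla_uQ_z\to\nabla_uK_z$, locally uniformly in $u,v$. The bounds above permit dominated convergence. If $h(y)\to0$, then $b_0=1$ and $b=0$, so $K_z$ is the kernel of the multiplier $e^{z(1-|\xi|^2/t^2)}$. Laplace inversion then identifies the limit.

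In (c), we have $\rho^2=An^{2/3}$ and $|\bar x|\ge\sqrt2n+rn^{-1/3}/2$. Apply \eqref{Q} with $\gamma=1$, using $\tanh\zeta_0\ge\zeta_0/2$.\qed

For $\varphi\in C^1(\RR^q)$, put
$$
\|\varphi\|_{[s]}=\sup_u(1+|u|)^s\big(|\varphi(u)|+|\nabla\varphi(u)|\big),\qquad s_0=3q+2.
$$
Let $\mathcal C$ be the closure of $C_c^\infty$ in the norm $\|\cdot\|_{[s_0]}$. A sequence that is bounded in $\|\cdot\|_{[s_0+1]}$ and converges locally in $C^1$ also converges in $\mathcal C$. In particular, $\Phi^t_y(\cdot,v)\to\Phi^t_\infty(\cdot,v)$ in $\mathcal C$ in Lemma~\ref{kernel}(b). The next lemma is the reason that no critical constant arises at the caustic.

\begin{lemma}\label{slab}
Suppose that $b\ne0$ in Lemma~\ref{kernel}(b). Let $\Lambda\in\mathcal C^*$ be supported in a slab $\{|W|\le W_0\}$. If $\Lambda(\Phi^t_\infty(\cdot,v))=0$ for all $v$ and all inner filters, then $\Lambda=0$.
\end{lemma}

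\pf{} Take $\chi\in C_c^\infty(\RR)$ equal to $1$ near $[-W_0,W_0]$. Fix $v$, and let $F(z)=\Lambda(\chi(W)K_z(\cdot,v))$ for $\re z=1$. On this line, $e^{zW/2}$ is bounded on the support of $\chi(W)$. Moreover, $\re(1/z)=|z|^{-2}$ and $\re z^3=4-3|z|^2$. Therefore
$$
\|\chi(W)K_z(\cdot,v)\|_{[s_0]}\le c_v|z|^{s_0+1}\exp\big(-|b|^2|z|^2/(4t^2)\big).
$$
Fix an inner filter $H$. By this Gaussian bound, the function
$$
r\longmapsto\frac1{2\pi i}\int_{\re z=1}e^{rz}\widetilde H(z)F(z)\,dz
$$
is entire. For real $r\le0$, it equals $\Lambda(\Phi_\infty^t(\cdot,v))$ for the inner filter $H(\cdot-r)$. Hence it vanishes identically, and uniqueness of the Fourier transform gives $\widetilde HF=0$ on the line. Since $\widetilde H(1)>0$, we have $F(1)=0$. As $v$ is arbitrary, the tempered distribution $\chi(W)e^{W/2}\Lambda$ has zero convolution with a Gaussian. Thus $\Lambda=0$.\qed

Next we relate $d_p$ to test functions. From now on, $\beta=q/p$. Let $\nu_y$ be the image of a measure $\nu$ under the map $x\mapsto\rho(y)(x-y)$, and put
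$$
f^*(x)=\sup\big\{|f(z)|+|\nabla f(z)|/\rho(x):\ \rho(x)|z-x|\le1\big\}.
$$
Fix any $0<r<\min(1,\kappa)/4$ and a smooth function $\omega$, supported in $|u|\le r$, with $\omega=1$ on $|u|\le r/2$. Write $[\nu]=|\nu(\omega)|+|\nu(u\omega)|$, where the second integral is a vector.

\begin{lemma}\label{local}
Let $\tau,\tau'\in\M(\kappa)$, let $Z$ be the union of their supports, and let $\nu=\tau-\tau'$.
\begin{enumerate}
\item[{\rm(a)}] For all $y\in\RR^q$ and $\varphi\in\mathcal C$, we have $\rho(y)^\beta|\nu_y(\varphi)|\le c\,d_p(\tau,\tau')\|\varphi\|_{[s_0]}$.
\item[{\rm(b)}] $d_p(\tau,\tau')\le c\max_{x\in Z}\rho(x)^\beta[\nu_x]$.
\item[{\rm(c)}] $N_1(\nu)\le c\,d_1(\tau,\tau')$.
\end{enumerate}
Parts {\rm(a)} and {\rm(b)} also hold for $\M^\circ(\kappa)$ and $d^\circ$, with $\rho=1$.
\end{lemma}

\pf{} The identity $af(x)-a'f(x')=(a-a')f(x')+a(f(x)-f(x'))$ gives
\begin{equation}\label{star}
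|\nu(f)|\le2d_p(\tau,\tau')\sum_{x\in Z}\rho(x)^{-\beta}f^*(x).
\end{equation}
Let $f(x)=\varphi(\rho(y)(x-y))$. If $\rho(x)|z-x|\le1$, then \eqref{temper} gives $D_y(x)\le D_y(z)+\rho(y)/\rho(x)\le9D_y(z)$. Thus
$$
(\rho(y)/\rho(x))^\beta f^*(x)\le cD_y(x)^{q+1-s_0}\|\varphi\|_{[s_0]},
$$
and (a) follows from \eqref{sums}.

For (b), note that on a ball $\{z:\rho(x)|z-x|\le r\}$ we have $1/2\le\rho(z)/\rho(x)\le2$. So this ball contains at most one atom of each measure. Pair an atom $a\delta_x$ of $\tau$ with an atom $a'\delta_{x'}$ of $\tau'$ when $\rho(x)|x-x'|\le r/2$. This pairing is one-to-one. For a pair, $[\nu_x]=|a-a'|+|a'|\rho(x)|x-x'|$, which controls the expression in \eqref{match}. Now let $a\delta_x$ be an unpaired atom of either measure. On the support of $\omega$, we have $\pm\nu_x=a\delta_0-a'\delta_{u'}$, with $|u'|\ge r/4$ and possibly $a'=0$. Hence $|a|\le|\nu_x(\omega)|+(4/r)|\nu_x(u\omega)|$. This proves (b). Both arguments apply unchanged when $\rho=1$.

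Finally, \eqref{repro}, Lemma~\ref{kernel}(a) and H\"older's inequality give
\begin{equation}\label{bern}
f^*(x)\le c\rho(x)^q\int|f(z)|D_x(z)^{-4q-2}dz\le c\rho(x)^\beta\|f\|_p,\qquad f\in\Pi^1,\ x\in\BB.
\end{equation}
Insert the first inequality in \eqref{star} with $p=1$, and use \eqref{sums}. This proves (c).\qed

Given $\kappa$, call an ordered pair of measures \emph{$t$-admissible} if
\begin{center}
(I) $t\kappa>\kappa_q$,\qquad or\qquad(II) $t\kappa>2j_q$ and the first measure has at most one atom.
\end{center}
Multiplying both measures by a function preserves their separation and their admissibility.

\begin{lemma}\label{fourier}
The bounds \eqref{kbounds} hold. Moreover, if $\sigma,\sigma'\in\M^\circ(\kappa)$ form a $t$-admissible pair and $\nu=\sigma-\sigma'$, then
\begin{equation}\label{flat}
|\nu(\varphi)|\le c\,\|\varphi\|_{[s_0]}\sup_{|\xi|\le t}|\F\nu(\xi)|,\qquad\varphi\in\mathcal C.
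\end{equation}
\end{lemma}

\pf{} In case (I), \eqref{flat} follows from \eqref{kq} and Lemma~\ref{local}(a) by a dilation.

For case (II), choose $t'<t$ with $t'\kappa>2j_q$. Let $U$ be a finite set whose points are at least $\kappa$ apart. We recall the proof of Ingham's inequality (see \cite{KL}). Let $e$ be the normalized first Dirichlet eigenfunction of the ball of radius $\kappa/2$, extended by zero, and let $F=\sum_{u\in U}b_ue(\cdot-u)$. The translates are supported in non-overlapping balls, so Plancherel's theorem gives
\begin{equation}\label{ingham}
\Big(t'^2-\frac{4j_q^2}{\kappa^2}\Big)\sum|b_u|^2=t'^2\|F\|_2^2-\|\nabla F\|_2^2\le c\int_{|\xi|\le t'}\Big|\sum b_ue^{-i\xi\cdot u}\Big|^2d\xi.
\end{equation}
Let $\mathcal B_t$ be the space of functions $\int_{|\xi|\le t}G(\xi)e^{-i\xi\cdot u}d\xi$, normed by $\|G\|_1$. This norm controls a function and its gradient. By \eqref{ingham} and duality, any values on $U$ are interpolated by an element of $\mathcal B_{t'}$ whose norm is at most $c$ times their $\ell^2$ norm.

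We claim that for each $v\notin U$ there is an $f\in\mathcal B_t$ with
\begin{equation}\label{peak}
f(v)=1,\qquad f|_U=0,\qquad\|f\|_{\mathcal B_t}\le c/\min(1,\dist(v,U)).
\end{equation}
We may take $v=0$. Fix a Schwartz function $w$ with $w(0)=1$ and spectrum in $|\xi|\le\min(t',t-t')$. Let $g_i\in\mathcal B_{t'}$ interpolate the values $w(u)u_i/|u|^2$ on $U$. Then $f=w\,(w-\sum_iu_ig_i)$ satisfies \eqref{peak}.

Now let $\sigma=a\delta_v$, $\sigma'=\sum_{u\in U}a'_u\delta_u$ and $\epsilon=\sup_{|\xi|\le t}|\F\nu|$. The case of empty $U$ is trivial, so let $u_0\in U$ be nearest to $v$. Testing $\nu$ with \eqref{peak} gives $|a|\min(1,|v-u_0|)\le c\epsilon$, which is also true if $v=u_0$. For $u\in U$, let $f_u$ be the function \eqref{peak} for the point $u$ and the set $U\setminus\{u\}$. Then
$$
|af_u(v)-a'_u|\le c\epsilon,\qquad|f_u(v)-f_u(u_0)|\le c\min(1,|v-u_0|).
$$
It follows that $|a-a'_{u_0}|\le c\epsilon$, and that $|a'_u|\le c\epsilon$ for $u\ne u_0$. Thus $d^\circ(\sigma,\sigma')\le c\epsilon$, and Lemma~\ref{local}(a) gives \eqref{flat}.

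Next let $\kappa>4j_q$, let $\sigma,\sigma'\in\M^\circ(\kappa)$ be arbitrary, and put $\epsilon=\sup_{|\xi|\le1}|\F\nu|$. Translate any given atom of $\sigma$ to the origin. By \eqref{peak}, some $f\in\mathcal B_{1/2}$ of bounded norm equals $1$ there and vanishes at the other atoms of $\sigma$. The pair $f\sigma,f\sigma'$ falls under (II) with $t=1/2$, and $|\F(f\nu)|\le c\epsilon$ on $|\xi|\le1/2$. If $r$ is small enough, then $|f|\ge1/2$ on the support of $\omega$. Applying \eqref{flat} to $\omega/f$ and $u_i\omega/f$ gives $[\nu]\le c\epsilon$. The same holds at the atoms of $\sigma'$. So Lemma~\ref{local}(b) proves \eqref{kq}, and $\kappa_q\le4j_q$.

Finally, let $1<s<\pi$, and let $\nu$ have the masses $(-1)^k\binom mk$ at $(ks,0,\dots,0)$, $0\le k\le m$. Its positive and negative parts belong to $\M^\circ(2s)$, and their error $d^\circ$ is at least $2^m/(m+1)$. But $|\F\nu|\le(2\sin(s/2))^m$ on the unit ball. Letting $m\to\infty$ and then $s\to\pi$ gives $\kappa_q\ge2\pi$.\qed

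\section{Proofs of Theorems~\ref{thm1}--\ref{thm3}}\label{proofs}

Theorems~\ref{thm1} and \ref{thm2} both rest on the following estimate.

\begin{proposition}\label{key}
Let $0<t\le1$ and $1\le p\le\infty$. For all sufficiently large $n$, every $t$-admissible pair $\tau,\tau'\in\M(\kappa)$ satisfies $d_p(\tau,\tau')\le cN_{t,p}(\tau-\tau')$.
\end{proposition}

\pf{} Let $\nu$ and $Z$ be as in Lemma~\ref{local}.

\emph{Step 1: a maximum principle.} We show that there is an $h_0>0$ such that
\begin{equation}\label{maxp}
d_p(\tau,\tau')\le cN_{t,p}(\nu)+c\max_{x\in Z,\ h(x)>h_0}\rho(x)^\beta[\nu_x],
\end{equation}
where an empty maximum is $0$.

Choose $t'<t$ and $\kappa'<\kappa$ for which the relevant inequality in (I) or (II) still holds. Fix a Schwartz function $w$ with spectrum in $|\xi|\le(t-t')/2$ and with no zeros in $|u|\le1$. For $|\xi|\le t'$, put $w_\xi(u)=w(u)e^{-i\xi\cdot u}$. Fix an inner filter with $H(|\xi|^2/t^2-1)=1$ for $|\xi|\le(t+t')/2$. For $y\in\BB$, set
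$$
P_\xi(u)=\int\Phi_y^t(u,v)w_\xi(v)\,dv.
$$
By Lemma~\ref{kernel}, $\|P_\xi\|_{[s_0+1]}\le c$, and $P_\xi\to w_\xi$ in $\mathcal C$ as $h(y)\to0$, uniformly in $\xi$. The function $x\mapsto P_\xi(\rho(y)(x-y))$ belongs to $\Pi^t$ and has $L^p$ norm at most $c\rho(y)^{-\beta}$. Therefore $\rho(y)^\beta|\nu_y(P_\xi)|\le cN_{t,p}(\nu)$.

Given $\lambda>0$, choose $\chi\in C_c^\infty$, equal to $1$ on $|u|\le1$, such that $\|(1-\chi)w_\xi\|_{[s_0]}\le\lambda$ for $|\xi|\le t'$. If $h(y)$ is small enough, then $\|P_\xi-\chi w_\xi\|_{[s_0]}\le2\lambda$. By \eqref{slow}, the measures $\chi w\tau_y$ and $\chi w\tau'_y$ then also belong to $\M^\circ(\kappa')$. Apply \eqref{flat} to them, with $t'$ in place of $t$ and with the test functions $\omega/w$ and $u_i\omega/w$. Together with Lemma~\ref{local}(a), this gives
$$
\rho(y)^\beta[\nu_y]\le c\rho(y)^\beta\sup_{|\xi|\le t'}|\nu_y(\chi w_\xi)|\le cN_{t,p}(\nu)+c\lambda\,d_p(\tau,\tau'),
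$$
where $c$ does not depend on $\lambda$. Insert this in Lemma~\ref{local}(b), and fix $\lambda$ so small that the last term can be absorbed. This proves \eqref{maxp}.

\emph{Step 2: a limit at the caustic.} Write $t=t_1+t_2$, where $t_2>0$ is so small that the pairs under consideration are also $t_1$-admissible. Decrease $h_0$ so that \eqref{maxp} holds for both $t$ and $t_1$.

Suppose that the proposition fails. Then, along a sequence $n\to\infty$, there are admissible pairs with $d_p(\tau,\tau')=1$ and $N_{t,p}(\nu)\to0$. By \eqref{maxp}, there are points $y=y_n\in Z$ with $h(y)>h_0$ and $\rho(y)^\beta[\nu_y]\ge c$. By Lemma~\ref{local}(a), the functionals $\Lambda_n=\rho(y)^\beta\nu_y$ are bounded on the separable space $\mathcal C$. Pass to a subsequence along which they converge weak-$*$ to some $\Lambda$, and along which the limits $b_0,b$ of Lemma~\ref{kernel}(b) exist. Then $[\Lambda]\ge c$, so $\Lambda\ne0$. Since $h(y)>h_0$, we have $|y|/n\to\sqrt2$ and $|b|\ge2\sqrt2h_0>0$.

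Take $u_0$ in the support of $\Lambda$. By Lemma~\ref{slab} applied to $\delta_{u_0}$, there are an inner filter and a point $v$ such that $g=\Phi_\infty^{t_2}(\cdot,v)$ does not vanish at $u_0$. Consequently,
\begin{equation}\label{nonzero}
g\Lambda\ne0.
\end{equation}
Let $g_n=\Phi_y^{t_2}(\cdot,v)$, so that $g_n\to g$ in $\mathcal C$.

\emph{Step 3: $g\Lambda$ is supported in a slab.} Fix an integer $m\ge0$, and put
$$
G_n(x)=W_n(x)^m\,g_n\big(\rho(y)(x-y)\big),\qquad W_n(x)=\frac{2n^2-|x|^2}{\rho(y)^2}.
$$
In the variable $u=\rho(y)(x-y)$, we have $|W_n|\le c(1+|u|)^2$, and $W_n\to W$ locally in $C^1$. By Lemma~\ref{kernel}(a), $\|G_n\|_\infty$ is bounded as $n\to\infty$. The degree of $G_n$ is at most $t_2n^2-cn^{2/3}+2m$, so $G_n\in\Pi^{t_2}$ for large $n$. Since $\Pi^{t_1}\Pi^{t_2}\subset\Pi^t$,
$$
N_{t_1,p}(G_n\nu)\le\|G_n\|_\infty N_{t,p}(\nu)\to0.
$$

In the rest of this step, the constants do not depend on $m$. Let $x\in Z$ and $h(x)>h_0$. Then both $\rho(x)$ and $\rho(y)$ are comparable to $n^{1/3}$. Within distance $1/\rho(x)$ of $x$, we therefore have $|W_n|\le W_0$ and $|\nabla W_n|\le c\rho(x)$, for a fixed $W_0\ge1$. So Lemma~\ref{local}(a) gives
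$$
\rho(x)^\beta[(G_n\nu)_x]\le cG_n^*(x)\le c(m+1)W_0^m.
$$
Now apply \eqref{maxp}, with $t_1$ in place of $t$, to the pair $G_n\tau,G_n\tau'$. We obtain
$$
d_p(G_n\tau,G_n\tau')\le o(1)+c(m+1)W_0^m.
$$
Use Lemma~\ref{local}(a) for this pair at $y$, and let $n\to\infty$. The result is
$$
|(g\Lambda)(W^m\varphi)|\le c(m+1)W_0^m\|\varphi\|_{[s_0]},\qquad\varphi\in C_c^\infty,\quad m\ge0.
$$
Suppose that $|W|\ge W_1>W_0$ on the support of $\varphi$. Replacing $\varphi$ by $\varphi/W^m$ gives
$$
|(g\Lambda)(\varphi)|\le c(m+1)^2(W_0/W_1)^m\|\varphi\|_{[s_0]},
$$
which tends to $0$ as $m\to\infty$. Thus $g\Lambda$ is supported in $\{|W|\le W_0\}$.

\emph{Step 4: conclusion.} Take any inner filter and any point $v'$, and let $f_n=\Phi_y^{t_1}(\cdot,v')$. As a function of $x$, the product $f_ng_n$ belongs to $\Pi^t$ and has $L^p$ norm $O(\rho(y)^{-\beta})$. So $\Lambda_n(f_ng_n)\to0$, which means that $g\Lambda$ annihilates $\Phi^{t_1}_\infty(\cdot,v')$. By Step 3 and Lemma~\ref{slab}, $g\Lambda=0$. This contradicts \eqref{nonzero}.\qed

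\pf{ of Theorem~\ref{thm1}(a)} Let $X$ be the support of any measure in $\M(\kappa)$, and let $x\in\BB$. By the definition of $d_2$, every measure $\tau'$ supported on $X$ satisfies $d_2(\delta_x,\tau')\ge\rho(x)^{q/2}\min(1,\rho(x)\dist(x,X))$. Since $\kappa>4j_q$, the pair $\delta_x,\tau'$ is $\frac12$-admissible. Duality and Proposition~\ref{key} give
\begin{equation}\label{vanish}
\max_{\substack{f\in\Pi^{1/2},\ f|_X=0\\ \|f\|_2\le1}}|f(x)|=\min_{\tau'}N_{1/2,2}(\delta_x-\tau')\ge c\rho(x)^{q/2}\min\big(1,\rho(x)\dist(x,X)\big).
\end{equation}

For $f\in\Pi^{1/2}$, let $\|f\|_Y=\sup\{|\Y(fg)|:g\in\Pi^{1/2},\ \|g\|_2\le1\}$. This is the Euclidean norm of $Y$ applied to the coefficient vector of $f$. Hence
$$
\J(x)=\rho(x)^{-q/2}\max_{0\ne f\in\Pi^{1/2}}\frac{|f(x)|}{(\|f\|_2^2+\varepsilon^{-2}\|f\|_Y^2)^{1/2}}.
$$
Note also that $|\E(fg)|\le\varepsilon\|f\|_2\|g\|_2$. Now let $X=\{x_1,\dots,x_L\}$. If $f$ vanishes on $X$, then $\|f\|_Y\le\varepsilon\|f\|_2$. So \eqref{vanish} gives
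\begin{equation}\label{Jlow}
\J(x)\ge c\min\big(1,\rho(x)\dist(x,X)\big),\qquad x\in\BB.
\end{equation}
Next, \eqref{vanish} provides a $g$ with $\|g\|_2\le1$ that vanishes on $X\setminus\{x_\ell\}$ and has $|g(x_\ell)|\ge c\rho_\ell^{q/2}$. For every $f\in\Pi^{1/2}$, we have $|a_\ell f(x_\ell)g(x_\ell)|=|\tau(fg)|\le\|f\|_Y+\varepsilon\|f\|_2$. Thus
\begin{equation}\label{Jup}
\J(x_\ell)\le\frac{c\varepsilon}{|a_\ell|\rho_\ell^q}.
\end{equation}

Let $\theta_0$ be small. By \eqref{Jlow} and \eqref{slow}, for each $x\in\G$ there is an $\ell$ with
\begin{equation}\label{near}
\rho_\ell|x-x_\ell|\le c_1\J(x)\le c_1\theta.
\end{equation}
Put $\G_\ell=\{x\in\G:\rho_\ell|x-x_\ell|\le c_1\theta\}$, and fix $\kappa'\in(4j_q,\kappa)$. If $x\in\G_\ell$ and $x'\in\G_j$ with $j\ne\ell$, then for small $\theta_0$,
\begin{equation}\label{sep}
\rho(x)|x-x'|\ge(1-3c_1\theta)^{1/2}(1-2c_1\theta/\kappa)\,\rho_\ell|x_\ell-x_j|\ge\kappa'>1.
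\end{equation}
If $x,x'\in\G_\ell$, then $\rho(x)|x-x'|\le4c_1\theta\le1$. This proves that the sets are disjoint and that (i) and (ii) hold. Statement (iii) follows from \eqref{Jup}.\qed

\pf{ of Theorem~\ref{thm1}(b)} If $x_\ell\in\G_\ell$, then $\J(\hat x_\ell)\le\J(x_\ell)$ by minimality. Otherwise, $\J(\hat x_\ell)\le\theta<\J(x_\ell)$. In both cases, \eqref{near} and \eqref{Jup} give the first bound in \eqref{errors}.

Let $\tau''=\sum a_\ell\delta_{\hat x_\ell}$, summed over the nonempty clusters. By \eqref{sep}, $\tau''\in\M(\kappa')$. So \eqref{vanish}, with $\kappa'$ in place of $\kappa$, shows that $g_\ell$ exists and that $\|g_\ell\|_2^2\le c\rho_\ell^{-q}$. The location bound and (iii) give $d_1(\tau,\tau'')\le c\varepsilon/\theta$. Since $\tau''(g_\ell^2)=a_\ell$, Lemma~\ref{local}(c) yields
$$
|\hat a_\ell-a_\ell|=|(\Y-\tau'')(g_\ell^2)|\le\big(\varepsilon+N_1(\tau-\tau'')\big)\|g_\ell\|_2^2\le\frac{c\varepsilon}{\theta\rho_\ell^q}.
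$$
This is the second bound in \eqref{errors}.\qed

\pf{ of Theorem~\ref{thm2}} This is Proposition~\ref{key} in case (I), with $t=1$. For the last assertion, note that $N_p(\tau-\tau')\le2\varepsilon$.\qed

\pf{ of Theorem~\ref{thm3}} Let $p'$ be the exponent conjugate to $p$. For an outer filter and a finitely supported measure $\nu$, \eqref{repro} and H\"older's inequality give
\begin{equation}\label{dual}
N_p(\nu)\le\rho(y)^\beta\Big\|\int\Phi^1_y(u,\cdot)\,d\nu_y(u)\Big\|_{p'}.
\end{equation}

For (a), choose $\kappa'>\kappa$ and $1<t_1<t_2$ with $t_2\kappa'<\kappa_q$. Then \eqref{kq} fails at the separation $t_2\kappa'$. Use Lemma~\ref{local}(b), translate, and dilate both the measures and $\omega$. We obtain $\sigma,\sigma'\in\M^\circ(\kappa')$ such that
$$
[\sigma-\sigma']=1,\qquad|\F(\sigma-\sigma')(\xi)|\le\lambda\quad\text{for }|\xi|\le t_2.
$$
Fix a Schwartz function $w$ with spectrum in $|\xi|\le t_2-t_1$ and with no zeros in $|u|\le1$. Define $\tau,\tau'$ by $\tau_y=w\sigma$ and $\tau'_y=w\sigma'$, and let $\nu=\tau-\tau'$. By \eqref{slow}, both measures belong to $\M(\kappa)$ when $h(y)$ is small. Lemma~\ref{local}(a), tested with $\omega/w$ and $u_i\omega/w$, gives $d_p(\tau,\tau')\ge c\rho(y)^\beta$.

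The function $\F\nu_y$ is a constant multiple of $\F w*\F(\sigma-\sigma')$. So it and each of its derivatives are $O(\lambda)$ on $|\xi|\le t_1$. Choose an outer filter that vanishes on $[t_1^2-1,\infty)$. By Lemma~\ref{kernel}(a) and (b), as $h(y)\to0$, the function inside the norm in \eqref{dual} converges in $L^{p'}$ to the inverse Fourier transform of $H(|\xi|^2-1)\F\nu_y(\xi)$. Integration by parts bounds this limit by $c\lambda(1+|v|)^{-q-1}$. Thus $N_p(\nu)\le c\lambda\rho(y)^\beta$ when $h(y)$ is small. The constants $c$ do not depend on $\lambda$, so (a) follows.

Part (b) is immediate from \eqref{bern}. For (c), apply \eqref{dual} to $\delta_y$. Use Lemma~\ref{kernel}(c) for $|v|\le r$, and Lemma~\ref{kernel}(a) for $|v|>r$.\qed

\section{Application to dense scenes and Fourier data}\label{appl}

In \cite[Section~6]{CM}, a galaxy or a cell is modeled by a large group of point-masses, which serve as pixels. Suppose that the masses lie in $|x|\le R$ and are at least $\eta$ apart. They form a measure in $\M(\kappa)$ as soon as
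\begin{equation}\label{rule}
2n^2\ge R^2+(\kappa/\eta)^2.
\end{equation}
For $n\ge n_0$, Theorem~\ref{thm2} then applies if $\kappa>\kappa_q$, and Theorem~\ref{thm1} applies if $\kappa>4j_q$. The order of the moments required is thus determined by the size of the scene and the spacing of the pixels, whatever their contrast.

For $q=1$, the permitted number of masses is asymptotically the largest possible. Indeed, the integral of $\sqrt{2n^2-x^2}$ over $|x|\le\sqrt2n$ equals $\pi n^2$. Place points in $|x|\le(1-\lambda)\sqrt2n$ so that the integral of $\rho$ between neighbors is $(1+\lambda)\kappa$. By \eqref{slow}, they support a measure in $\M(\kappa)$ for large $n$. With $\lambda$ small and $\kappa$ close to $2\pi$, their number exceeds any prescribed fraction less than one of $n^2/2$. This is the limit set by counting two parameters for each mass.

Finally, suppose that one observes $F=\F\tau+e$. The Fourier invariance of the Hermite functions, which is the starting point of \cite{CM}, shows that the numbers $i^{|k|_1}(2\pi)^{-q/2}\int F\psi_k$ are data of the form \eqref{data}. Their errors are the moments of the inverse Fourier transform of $e$. Hence
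$$
N_1(\E)\le(2\pi)^{-q}\|e\|_1,\qquad N_2(\E)\le(2\pi)^{-q/2}\|e\|_2,
$$
and Theorems~\ref{thm1} and \ref{thm2} apply to such observations as well.

\section{Final remarks}\label{final}

Three questions are left open here. First, for $q\ge2$ we have shown that the Hermite and Fourier problems have the same threshold $\kappa_q$, but we have not computed it. Second, if $\kappa_q<\kappa\le4j_q$, the only estimator we provide is the nonconvex fit of Theorem~\ref{thm2}. Third, the argument at the caustic uses compactness. It therefore gives no numerical values for $n_0$, $\theta_0$ and $C$, and no rate at which they deteriorate as $\kappa$ approaches the threshold or as $A$ grows.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{AMR} Y.~Ameur, F.~Marceca, and J.~L. Romero. Gaussian beta ensembles: the perfect freezing transition and its characterization in terms of Beurling--Landau densities. arXiv:2205.15054.
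\bibitem{AAR} G.~E. Andrews, R.~Askey, and R.~Roy. {\em Special Functions}. Cambridge University Press, 1999.
\bibitem{Beu} A.~Beurling. {\em The Collected Works of Arne Beurling, Vol.~2: Harmonic Analysis}. Birkh\"auser, 1989.
\bibitem{ChM} S.~Chen and A.~Moitra. Algorithmic foundations for the diffraction limit. In {\em Proc. STOC}, 2021. arXiv:2004.07659.
\bibitem{CM} C.~K. Chui and H.~N. Mhaskar. A Fourier-invariant method for locating point-masses and computing their attributes. arXiv:1707.09319.
\bibitem{CM2} C.~K. Chui and H.~N. Mhaskar. A unified method for super-resolution recovery and real exponential-sum separation. arXiv:1707.09428.
\bibitem{DLMS} D.~S. Dean, P.~Le Doussal, S.~N. Majumdar, and G.~Schehr. Universal ground state properties of free fermions in a $d$-dimensional trap. arXiv:1505.01543.
\bibitem{FL} A.~Fannjiang and W.~Li. Multidimensional Gradient-MUSIC: a global nonconvex optimization framework for optimal resolution. arXiv:2603.27379.
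\bibitem{GK} K.~Gr\"ochenig and A.~Klotz. Necessary density conditions for sampling and interpolation in spectral subspaces of elliptic differential operators. arXiv:2108.11152.
\bibitem{HZZ} B.~Hanin, S.~Zelditch, and P.~Zhou. Scaling of harmonic oscillator eigenfunctions and their nodal sets around the caustic. arXiv:1602.06848.
\bibitem{HK} M.~Hockmann and S.~Kunis. Sparse super resolution is Lipschitz continuous. arXiv:2108.11925.
\bibitem{KL} V.~Komornik and P.~Loreti. {\em Fourier Series in Control Theory}. Springer, 2005.
\bibitem{Marx} S.~Marx, E.~Pauwels, T.~Weisser, D.~Henrion, and J.~B. Lasserre. Semi-algebraic approximation using Christoffel--Darboux kernel. arXiv:1904.01833.
\bibitem{Moi} A.~Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In {\em Proc. STOC}, 2015.
\bibitem{PKP} C.~Poon, N.~Keriven, and G.~Peyr\'e. The geometry of off-the-grid compressed sensing. {\em Foundations of Computational Mathematics}, 23, 2023.
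\bibitem{Sch} R.~O. Schmidt. Multiple emitter location and signal parameter estimation. {\em IEEE Transactions on Antennas and Propagation}, 34:276--280, 1986.
\end{thebibliography}

\end{document}
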